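# The order of the critical tangential cone constant for pseudoinverse-free Gaussian block nonlinear Kaczmarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy average block nonlinear Kaczmarz methods of Lv, Bao, Xing and Li are derived from a Gaussian sketch, but they are analysed with a residual vector in its place. This paper determines how much nonlinearity the Gaussian sketch itself tolerates. We apply the averaged step to $q$ Gaussian combinations of the equations, so that $q=1$ gives the nonlinear Gaussian Kaczmarz method. Suppose that a system in $n\ge2$ unknowns satisfies the tangential cone condition on $\mathbb R^n$ with constant $\xi<1/2$, and that its Jacobian at the root has full column rank and condition number at most $\kappa$. In the worst case over all dimensions, the critical value of $\xi$ for almost sure global convergence is of order $\kappa^{-1/(2q+1)}$, with absolute constants in both bounds. Below the lower bound the method converges linearly. Above the upper bound it diverges, with probability arbitrarily close to one, from suitable initial points of an explicit analytic system. For each fixed $\xi\in(0,1/2)$, a block size of order $\log\kappa$ is necessary and sufficient.

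## 1 Introduction

Consider the nonlinear system
$$f(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and has a root $x_*$.

For linear systems, the Kaczmarz method [1] projects onto one equation at a time, and Strohmer and Vershynin [2] proved a linear rate for its randomized form. Block methods use several equations at once, either through a pseudoinverse [3] or through an average with an adaptive step size [4]. The equations may also be mixed before they are used. This gives the Gaussian Kaczmarz method of Gower and Richtárik [5] and its block version [5, 6]. Zeng, Han, Su and Xie [7] proved linear convergence of the averaged step for general random sketches of a consistent linear system.

For nonlinear systems, the usual hypothesis is the tangential cone condition [8]. Its componentwise form, with a constant $\xi<1/2$, underlies the analysis of the randomized nonlinear Kaczmarz method [9] and its greedy variants [10]. Yuan, Lazaric and Gower [11] introduced the sketched Newton–Raphson method, which admits Gaussian sketches. Their global theory assumes star-convexity of an auxiliary function that depends on the sketch distribution.

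Lv, Bao, Xing and Li [12] inserted a Gaussian vector $\eta_k$ into the sketched Newton–Raphson method and obtained
$$x_{k+1}=x_k-\frac{\eta_k^Tf(x_k)}{\|f'(x_k)^T\eta_k\|^2}\,f'(x_k)^T\eta_k. \tag{2}$$
They then replaced $\eta_k$ by a greedily selected part of the residual. The resulting NGABK and MRNABK methods converge for every componentwise cone constant $\xi<1/2$ when the Jacobian has full column rank. Later work added relaxation [13], random greedy selection [14] and momentum [15], again with blocks of the original equations.

The proof in [12] uses the fact that all terms of the sum $\eta_k^Tf(x_k)$ have the same sign. This fails for a Gaussian vector. It is therefore natural to ask whether the Gaussian iteration from which these methods were derived converges under the same hypothesis and, if not, whether averaging several Gaussian equations repairs it. We know of no earlier answer to either question.

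In this paper, we study (2) with $\eta_k=S_kS_k^Tf(x_k)$, where $S_k$ is an $m\times q$ Gaussian matrix. Assume that $n\ge2$, that the cone condition holds on $\mathbb R^n$ with $\xi<1/2$, and that $f'(x_*)$ has full column rank and condition number $\kappa$. We prove the following, with absolute constants $c_0$, $C_0$ and $C$.

- If $\xi\le c_0\kappa^{-1/(2q+1)}$, the method converges linearly from every initial point (Theorem 1).
- The same holds for any $\xi<1/2$ if $q\ge\frac{C}{1-2\xi}\log\frac{2\kappa}{1-2\xi}$ (Theorem 2).
- For every $q$ and every $\xi\in(0,1/2)$, there is an analytic system with componentwise cone constant $\xi$ and $\kappa\le(C_0/\xi)^{2q+1}$ on which the method diverges with high probability from suitable initial points (Theorem 3). Its dimension depends on $q$ and $\xi$.

Thus the Gaussian Kaczmarz method tolerates a cone constant of order $\kappa^{-1/3}$, two averaged Gaussian equations tolerate $\kappa^{-1/5}$, and so on. Averaging is essential here: the unit step with a pseudoinverse can diverge for $\kappa=1$ and arbitrarily large $q$ (Example 2).

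Section 2 fixes the notation and assumptions. Section 3 describes the methods, and Section 4 proves their convergence. Section 5 contains the examples of divergence, and Section 6 concludes.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The singular values of $J\in\mathbb R^{m\times n}$ are $\sigma_1(J)\ge\dots\ge\sigma_n(J)$, and
$$\tau(J)=\Big(\sum_{i\ge2}\sigma_i^2(J)\Big)^{1/2}.$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $q$. For an event $E$, we put $\mathbb E[X;E]=\mathbb E[X1_E]$.

Let $M_\ell=\mathbb E|g|^\ell$ for $g\sim N(0,1)$. For integers $q\ge1$ we use the standard relations
$$M_{q+1}=qM_{q-1},\qquad M_{q-1}\le q^{(q-1)/2},\qquad M_{2q-2}\le C^qM_{q-1}^2.$$
If $X_1,X_2$ are centered and jointly Gaussian, with standard deviations $s_1,s_2$ and correlation $\varrho$, then regression of $X_2$ on $X_1$ gives
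$$\mathbb E|X_1|^{q-1}X_2^2=M_{q-1}s_1^{q-1}s_2^2\big(1+(q-1)\varrho^2\big). \tag{3}$$

**Definition 1** ([8, 9]). The function $f$ satisfies the *tangential cone condition* with constant $\xi$ if
$$\|f(x)-f(y)-f'(x)(x-y)\|\le\xi\|f(x)-f(y)\|\qquad\text{for all }x,y\in\mathbb R^n. \tag{4}$$
It satisfies the *componentwise* condition if (4) holds for each component $f_i$.

The componentwise condition is the one used in [12], and it implies (4). Our convergence theorems need only (4), while our examples satisfy the componentwise condition.

**Assumption 1.** We have $n\ge2$, condition (4) holds with $0<\xi<1/2$, and $A=f'(x_*)$ has full column rank.

Under this assumption we set
$$\kappa=\frac{\sigma_1(A)}{\sigma_n(A)},\qquad \rho_q=\frac{q\,\sigma_n^2(A)}{\|A\|_F^2+(q-1)\sigma_1^2(A)}\in(0,1].$$

**Lemma 1.** *Under Assumption 1, for all $x$ and $i$,*
$$\tfrac13\sigma_i(A)\le\sigma_i(f'(x))\le3\sigma_i(A),\qquad \tfrac23\|A(x-x_*)\|\le\|f(x)\|\le2\|A(x-x_*)\|.$$

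*Proof.* By (4),
$$(1-\xi)\|f(x)-f(y)\|\le\|f'(x)(x-y)\|\le(1+\xi)\|f(x)-f(y)\|.$$
Linearizing at $x_*$ gives the second claim. Next put $y=tv$, divide by $t$, and let $t\to\infty$. With $\ell(v)=\limsup_t\|f(tv)\|/t$, we obtain
$$(1-\xi)\ell(v)\le\|f'(x)v\|\le(1+\xi)\ell(v)$$
for every $x$. Hence $\|f'(x)v\|$ and $\|Av\|$ differ by a factor of at most $3$, and the min–max principle gives the first claim. ∎

## 3 Pseudoinverse-free Gaussian block nonlinear Kaczmarz methods

Let $S_k\in\mathbb R^{m\times q}$ have independent standard normal entries. The sketched Newton–Raphson method [11] with unit step is
$$x_{k+1}=x_k-\big(S_k^Tf'(x_k)\big)^\dagger S_k^Tf(x_k). \tag{5}$$
To avoid the pseudoinverse, we combine the $q$ equations $S_k^Tf(x)=0$, using their current residuals as weights. This is the averaging rule of [12], applied to the sketched system. For affine $f$ it is the basic method of [7].

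**Algorithm 1** (Gaussian average block nonlinear Kaczmarz method). Given $x_0\in\mathbb R^n$ and a block size $q\ge1$, repeat for $k=0,1,\dots$:

1. Draw $S_k$ independently of the past.
2. Compute $\eta_k=S_kS_k^Tf(x_k)$.
3. Compute $x_{k+1}$ by (2). If $f(x_k)=0$, keep $x_{k+1}=x_k$.

Formula (2) does not change when $\eta_k$ is multiplied by a nonzero number. For $q=1$, Algorithm 1 is therefore exactly the Gaussian iteration derived in [12]. For general $q$ its law has a simple description.

**Lemma 2.** *Let $f(x)\ne0$ and $h=f(x)/\|f(x)\|$. A step of Algorithm 1 from $x$ has the same law as (2) with*
$$\eta=\chi h+\zeta, \tag{6}$$
*where $\chi$ has the chi distribution with $q$ degrees of freedom and $\zeta\sim N(0,I-hh^T)$ is independent of $\chi$. Equivalently, $\eta$ may be drawn with density*
$$|\eta^Th|^{q-1}/M_{q-1} \tag{7}$$
*with respect to $N(0,I)$. In both descriptions, $\mathbb E\eta\eta^T=I+(q-1)hh^T$.*

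*Proof.* The vector $w=S^Th\sim N(0,I_q)$ is independent of $(I-hh^T)S$, and
$$\frac{Sw}{\|w\|}=\|w\|h+(I-hh^T)S\frac{w}{\|w\|}.$$
This gives (6) and the second moments. Multiplying (6) by an independent random sign gives (7). ∎

**Remark 1.** By (7) and Lemma 1, the denominator in (2) is almost surely nonzero, so the method is well defined under Assumption 1. In one-step calculations, $\mathbb E$ refers to the law in Lemma 2, while $\mathbb E_1$ and $\mathbb P_1$ refer to $\eta\sim N(0,I)$.

## 4 Convergence analysis

Assumption 1 is in force throughout this section. Multiplying $f$ by a constant changes neither the iterates nor $\xi$, $\kappa$, $\rho_q$. We may thus assume $\sigma_1(A)=1$, and then
$$\tau:=\tau(A)\ge1/\kappa.$$
Fix $x\ne x_*$, let $x_+$ be the next iterate, and abbreviate
$$e=x-x_*,\quad e_+=x_+-x_*,\quad f=f(x),\quad J=f'(x),\quad a=Je,\quad b=a-f.$$
By (4), $\|b\|\le\xi\|f\|$. Let $w$ be a unit left singular vector of $J$ for $\sigma_1(J)$, and put
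$$\Pi=I-ww^T,\qquad \Delta=\|J^T\eta\|^2,\qquad I_p=\mathbb E_1\Delta^{-p/2},\qquad D=\mathbb E\frac{(\eta^Ta)^2}{\Delta}.$$

The quantity $I_2$ can be infinite, so we mostly work with moments of order $3/2$. We use the classical Laplace transform method for ratios of Gaussian quadratic forms; see, for example, [16]. Put
$$\Sigma_\lambda=(I+2\lambda JJ^T)^{-1}\preceq I,\qquad L(\lambda)=\prod_i\big(1+2\lambda\sigma_i^2(J)\big)^{-1/2}.$$
Then, for every measurable $\phi\ge0$,
$$\mathbb E_1\big[\phi(\eta)\Delta^{-p/2}\big]=\frac1{\Gamma(p/2)}\int_0^\infty\lambda^{p/2-1}L(\lambda)\,\mathbb E_1\phi(\Sigma_\lambda^{1/2}\eta)\,d\lambda. \tag{8}$$

**Lemma 3.**

(a) *We have $I_{3/2}\le C\tau^{-1/2}$. If $\tau\ge18$, then $I_2\le C/\|A\|_F^2$.*

(b) *For every matrix $B$ with $m$ columns, every $\gamma>0$ and $p\in\{3/2,2\}$,*
$$\mathbb E\Big[\frac{\|B\eta\|^p}{\Delta^{p/2}};\ \|B\eta\|>\gamma|\eta^Th|\Big]\le q\,\gamma^{1-q}\|B\|_F^{\,q-1+p}I_p.$$

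(c) *We have*
$$D\ge\frac{c\,q\|f\|^2}{\|A\|_F^2+q-1},\qquad D\ge c^q\,\frac{\|\Pi h\|^{q-1}\|\Pi a\|^2}{\tau\|A\|_F}.$$

*Proof.* (a) By Lemma 1, $L(\lambda)\le C\lambda^{-1/2}(1+\lambda\tau^2)^{-1/2}$. Inserting this in (8) gives the first bound. Concavity of the logarithm gives
$$L(\lambda)\le\big(1+2\lambda\sigma_1^2(J)\big)^{-\|J\|_F^2/(2\sigma_1^2(J))}.$$
If $\tau\ge18$, then $\|J\|_F\ge6\ge2\sigma_1(J)$, and hence $I_2\le(\|J\|_F^2-2\sigma_1^2(J))^{-1}\le2/\|J\|_F^2$.

(b) On the event in question, the density (7) is at most $\gamma^{1-q}\|B\eta\|^{q-1}/M_{q-1}$. Put $\ell=q-1+p$. By (8), it suffices to show that
$$\mathbb E_1\|B\Sigma_\lambda^{1/2}\eta\|^\ell\le qM_{q-1}\|B\|_F^\ell.$$
For $\ell\ge2$, Minkowski's inequality in $L^{\ell/2}$ bounds the left side by $M_\ell\|B\|_F^\ell$, and $M_\ell/M_{q-1}=\mathbb E\chi^p\le q$. If $\ell<2$, then $q=1$ and Jensen's inequality applies.

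(c) We have $h^Ta\ge\|f\|/2$. By (6) and Jensen's inequality,
$$\mathbb E|\eta^Ta|\ge(h^Ta)\,\mathbb E\chi\ge c\sqrt q\,\|f\|.$$
Also $\mathbb E\Delta\le\|J\|_F^2+(q-1)\sigma_1^2(J)$. The first bound follows from $D\ge(\mathbb E|\eta^Ta|)^2/\mathbb E\Delta$.

For $0\le\lambda\le1/(2\tau^2(J))$ we have $\Sigma_\lambda\succeq\Pi/2$ and
$$L(\lambda)\ge\big(1+2\lambda\sigma_1^2(J)\big)^{-1/2}\exp\big(-\lambda\tau^2(J)\big)\ge c\,\tau(J)/\|J\|_F.$$
By (3), (7) and (8),
$$D\ge\int_0^\infty L(\lambda)\,(h^T\Sigma_\lambda h)^{(q-1)/2}\,a^T\Sigma_\lambda a\,d\lambda.$$
Restricting the integral to the above interval gives the second bound. ∎

The next lemma controls the error. The error can increase only when $|\eta^Tf|$ is small compared with $|\eta^Tb|$, and the density (7) suppresses this event.

**Lemma 4.** *Let $\xi\le\gamma<1/2$. Put $(p,\Lambda)=(2,1)$ if $\tau\ge18$, and $(p,\Lambda)=(3/2,\sqrt{\kappa/\tau})$ otherwise. Then*
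$$\mathbb E\|e_+\|^p\le\|e\|^p-\tfrac34(1-2\gamma)\|e\|^{p-2}D+q(\xi/\gamma)^{q+1/2}I_p\|f\|^p, \tag{9}$$
*and*
$$I_p\|f\|^p\le C\Lambda\|e\|^{p-2}D,\qquad D\ge c\rho_q\|e\|^2. \tag{10}$$

*Proof.* Substituting $f=a-b$ in (2) gives
$$\|e_+\|^2=\|e\|^2-\frac{(\eta^Ta)^2}{\Delta}+\frac{(\eta^Tb)^2}{\Delta}.$$
Let $E=\{|\eta^Tb|>\gamma|\eta^Tf|\}$. Outside $E$,
$$(\eta^Tb)^2\le\frac{\gamma^2}{(1-\gamma)^2}(\eta^Ta)^2\le2\gamma(\eta^Ta)^2.$$
Therefore
$$\|e_+\|^2\le\Big(\|e\|^2-(1-2\gamma)\frac{(\eta^Ta)^2}{\Delta}\Big)+1_E\frac{(\eta^Tb)^2}{\Delta}.$$
The bracket is nonnegative by the Cauchy–Schwarz inequality. Since $t\mapsto t^{p/2}$ is subadditive and concave,
$$\|e_+\|^p\le\|e\|^p-\frac p2(1-2\gamma)\|e\|^{p-2}\frac{(\eta^Ta)^2}{\Delta}+1_E\frac{|\eta^Tb|^p}{\Delta^{p/2}}.$$
Lemma 3(b) with $B=b^T/\|f\|$ now gives (9).

Lemma 1 gives $\|f\|\ge2\|e\|/(3\kappa)$. By Lemma 3(c), we obtain $D\ge c\rho_q\|e\|^2$ and $D\ge c\|f\|^2/\|A\|_F^2$. For $\tau\ge18$, (10) follows from Lemma 3(a). For $\tau<18$ we have $D\ge c\|f\|^2$, and so
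$$I_{3/2}\|f\|^{3/2}\le C\tau^{-1/2}\|f\|^{-1/2}D\le C\sqrt{\kappa/\tau}\,\|e\|^{-1/2}D.\qquad∎$$

When $\tau$ is small, the factor $\Lambda$ is too large to give the correct threshold. In that case we also follow the residual. The next lemma shows that the residual contracts, up to a term controlled by $D$.

**Lemma 5.** *There is an absolute constant $\tau_0\in(0,10^{-3}]$ such that, if $\tau\le\tau_0$ and $\xi\le\tau_0\kappa^{-1/(2q+1)}$, then*
$$\mathbb E\|f(x_+)\|^{3/2}\le\tfrac12\|f\|^{3/2}+C^q\sqrt{\kappa\tau}\,\|e\|^{-1/2}D. \tag{11}$$

*Proof.* Put $Q=I-JJ^T\eta\eta^T/\Delta$, so that $f+J(x_+-x)=Qf$. Condition (4) gives $\|f(x_+)-Qf\|\le\xi\|f(x_+)-f\|$, and hence
$$\|f(x_+)\|\le2\big(\|Qh\|+\xi\big)\|f\|.$$

Let $\sigma=\sigma_1(J)\in[1/3,3]$, $t=w^T\eta$, $v=J^T\Pi\eta$ and $\varphi=\|\Pi h\|$. Then $\Delta=\sigma^2t^2+\|v\|^2$. Let $\tilde w$ be the unit right singular vector with $J\tilde w=\sigma w$, and let $P$ be the orthogonal projector onto the span of $J^T\eta$. Since $Qw=J(I-P)\tilde w/\sigma$,
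$$\|Qw\|\le\|(I-P)\tilde w\|=\|v\|/\sqrt\Delta.$$
Moreover, $\|Q\Pi h\|\le\varphi+\sigma|\eta^T\Pi h|/\sqrt\Delta$. Define $B$ by $B\eta=(v,\eta^T\Pi h)$. Then
$$\|Qh\|\le\varphi+4\|B\eta\|/\sqrt\Delta,\qquad \|B\|_F\le3\tau+\varphi.$$

Take $\gamma=10^{-3}$ and $E=\{\|B\eta\|>\gamma|\eta^Th|\}$. Outside $E$ we have $|t|\ge|\eta^Th|/2$, so $\|B\eta\|/\sqrt\Delta\le6\gamma$. As $\xi\le\gamma$, it follows that
$$\frac{\|f(x_+)\|}{\|f\|}\le52\gamma+2\varphi1_{\{\varphi>\gamma\}}+8\frac{\|B\eta\|}{\sqrt\Delta}1_E.$$
We raise this to the power $3/2$ and use Lemma 3(a), Lemma 3(b) and the inequality $\varphi^{3/2}1_{\{\varphi>\gamma\}}\le\gamma^{1-q}\varphi^{q+1/2}$. The result is
$$\mathbb E\|f(x_+)\|^{3/2}\le\tfrac14\|f\|^{3/2}+C^q\tau^{-1/2}(\tau+\varphi)^{q+1/2}\|f\|^{3/2}. \tag{12}$$

Suppose first that $\varphi\le\max\{2\xi,\tau\}$. Since $\tau\ge1/\kappa$, the coefficient of the last term in (12) is at most
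$$C^q\max\{\tau^q,\kappa^{1/2}\xi^{q+1/2}\}\le(C\tau_0)^q.$$
This is at most $1/4$ when $\tau_0$ is small, and (11) follows.

Suppose next that $\varphi>\max\{2\xi,\tau\}$, and put $Y=\|\Pi a\|$. Then $Y\ge(\varphi-\xi)\|f\|\ge\varphi\|f\|/2$. In particular $\|f\|\le2\kappa Y$, and
$$\|e\|\le\frac{|w^Ta|}{\sigma}+\frac{Y}{\sigma_n(J)}\le5\|f\|+3\kappa Y\le13\kappa Y.$$
The last term in (12) is therefore at most
$$C^q\tau^{-1/2}\varphi^{q-1}Y^{3/2}\le C^q\sqrt{\kappa\tau}\,\|e\|^{-1/2}\,\frac{\varphi^{q-1}Y^2}{\tau}.$$
The second bound in Lemma 3(c), with $\|A\|_F\le2$, gives (11). ∎

**Theorem 1.** *There are absolute constants $c_0,c>0$ with the following property. If Assumption 1 holds and*
$$\xi\le c_0\,\kappa^{-1/(2q+1)},$$
*then, for every $x_0$, the iterates of Algorithm 1 satisfy*
$$\mathbb E\|x_k-x_*\|^{3/2}\le2(1-c\rho_q)^k\|x_0-x_*\|^{3/2},$$
*and $x_k\to x_*$ almost surely.*

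*Proof.* Take $c_0\le\tau_0$ and apply Lemma 4 with $\gamma=1/4$. With $\varepsilon_0=(8c_0)^q$, the hypothesis gives
$$q(4\xi)^{q+1/2}\le\varepsilon_0\kappa^{-1/2}.$$

If $\tau>\tau_0$, then $\Lambda\le\sqrt{\kappa/\tau_0}$. For small $c_0$, (9) and (10) yield $\mathbb E\|e_+\|^p\le(1-c\rho_q)\|e\|^p$. The exponent $p$ does not depend on $x$, so we may iterate. When $p=2$, Jensen's inequality then gives the stated moment.

If $\tau\le\tau_0$, then (9) and Lemma 3(a) give
$$\mathbb E\|e_+\|^{3/2}\le\|e\|^{3/2}-\tfrac38\|e\|^{-1/2}D+\tfrac14K\|f\|^{3/2},\qquad K=\frac{C\varepsilon_0}{\sqrt{\kappa\tau}}.$$
Define
$$V(x)=\|x-x_*\|^{3/2}+K\|f(x)\|^{3/2}.$$
Adding $K$ times (11), we obtain
$$\mathbb EV(x_+)\le\|e\|^{3/2}-\big(\tfrac38-C^q\varepsilon_0\big)\|e\|^{-1/2}D+\tfrac34K\|f\|^{3/2}.$$
Choose $c_0$ so that $C^q\varepsilon_0=(8Cc_0)^q\le1/8$ for all $q\ge1$. By (10), $\mathbb EV(x_+)\le(1-c\rho_q)V(x)$. Since $\kappa\tau\ge1$ and $\|f\|\le2\|e\|$, we also have $\|e\|^{3/2}\le V(x)\le2\|e\|^{3/2}$ for small $c_0$. Iteration proves the estimate.

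In both cases $\sum_k\mathbb E\|x_k-x_*\|^{3/2}<\infty$, which implies almost sure convergence. ∎

**Remark 2.** The quantity $\rho_1=\sigma_n^2(A)/\|A\|_F^2$ is the one that governs the linear randomized Kaczmarz method [2], and $\rho_q$ increases to $\kappa^{-2}$ as $q\to\infty$. If $\tau(A)\ge18\sigma_1(A)$, then $\Lambda=1$, and the same proof needs only $\xi\le c_0$. The restriction in terms of $\kappa$ therefore comes from Jacobians whose largest singular value carries a fixed share of the Frobenius norm.

Larger blocks recover the whole range $\xi<1/2$ of the greedy methods.

**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. If Assumption 1 holds and*
$$q\ge\frac{C}{1-2\xi}\log\frac{2\kappa}{1-2\xi},$$
*then, for every $x_0$, the iterates of Algorithm 1 satisfy*
$$\mathbb E\|x_k-x_*\|^{3/2}\le\big(1-c(1-2\xi)\rho_q\big)^k\|x_0-x_*\|^{3/2},$$
*and $x_k\to x_*$ almost surely.*

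*Proof.* Put $\theta=1-2\xi$ and $\gamma=(1+2\xi)/4$. Then $1-2\gamma=\theta/2$ and $\xi/\gamma\le1-\theta/2$. Since $\Lambda\le\kappa$, Lemma 4 gives
$$\mathbb E\|e_+\|^p\le\|e\|^p-\Big(\tfrac38\theta-C\kappa q\exp(-q\theta/2)\Big)\|e\|^{p-2}D.$$
We have $q\exp(-q\theta/2)\le4\theta^{-1}\exp(-q\theta/4)$. The bracket is therefore at least $\theta/4$ if the constant in the hypothesis is large enough. We conclude by (10), as in the first case of Theorem 1. ∎

## 5 Examples

Both examples are built from a helix. For $0<\beta\le1/8$, define $\Phi:\mathbb R\to\mathbb R^3$ by
$$\Phi_j(u)=\sqrt{\frac{1-\beta^2}{3}}\;u+\beta\sqrt{\frac23}\Big(\sin\Big(u+\frac{2\pi j}3\Big)-\sin\frac{2\pi j}3\Big),\qquad j=1,2,3.$$
By the mean value theorem, each $\Phi_j$ satisfies the cone condition with constant
$$\frac{2\sqrt2\,\beta}{\sqrt{1-\beta^2}-\sqrt2\,\beta}\le4\beta.$$
The oscillating part of $\Phi$ is orthogonal to $(1,1,1)^T$, has norm at most $2\beta$, and has a derivative of norm $\beta$. Hence $\|\Phi'(u)\|=1$ and $\|\Phi(u)-u\Phi'(u)\|\le2\beta|u|$.

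Write $\Phi(u)=\alpha\Phi'(u)+\nu d$, where $\nu\ge0$ and $d$ is a unit vector orthogonal to $\Phi'(u)$. Then
$$\alpha^2+\nu^2\le u^2,\qquad|\alpha-u|\le2\beta|u|,\qquad\beta\big(\sqrt{1-\beta^2}\,|u|-2\big)\le\nu\le2\beta|u|. \tag{13}$$
The lower bound holds because $(1,1,1)^T/\sqrt3$ has distance $\beta$ from the span of $\Phi'(u)$. In particular, $\nu\ge\beta|u|/2$ when $|u|\ge5$.

**Example 1.** Fix $q\ge1$ and $0<\xi<1/2$. Let $\beta_0\le1/12$ be a sufficiently small absolute constant. The generic constants $c,C$ below do not depend on $\beta_0$. Put
$$\beta=\beta_0\xi,\qquad N=\big\lceil(\beta_0\beta)^{-2q}\big\rceil,\qquad\delta=\frac{\beta}{12N},\qquad\tau=\delta\sqrt N=\frac{\beta}{12\sqrt N},$$
and consider
$$f(u,z)=\big(\Phi(u),\ \delta z\big),\qquad u\in\mathbb R,\quad z\in\mathbb R^N. \tag{14}$$
This system has the unique root $0$ and satisfies the componentwise cone condition with constant $\xi$. At every point its Jacobian has singular values $1,\delta,\dots,\delta$. Thus
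$$\kappa=12N/\beta\le(C_0/\xi)^{2q+1}, \tag{15}$$
where $C_0$ depends only on $\beta_0$. We will use that $\tau\ge1/N$ and $N\ge\beta_0^{-4q}$.

Divergence comes from two successive small denominators in (2). The first makes $u$ large. The second transfers the linearization error of $\Phi$ to $z$, where it decays very slowly. The following two lemmas quantify this.

Fix $(u,z)$ with $z\ne0$ and split $\eta=(\eta',\eta'')\in\mathbb R^3\times\mathbb R^N$. Put
$$t=\Phi'(u)^T\eta',\quad g_1=d^T\eta',\quad g_2=\frac{z^T\eta''}{\|z\|},\quad v=\delta\eta'',\quad Y=\delta\|z\|.$$
Then $\|v\|^2=\delta^2(g_2^2+Z)$. Under $\mathbb P_1$, the variables $t,g_1,g_2\sim N(0,1)$ and $Z\sim\chi^2_{N-1}$ are independent. With
$$r=\eta^Tf=\alpha t+\nu g_1+Yg_2,\qquad\Delta=t^2+\|v\|^2,$$
one step reads
$$u_+=u-rt/\Delta,\qquad z_+=z-rv/\Delta.$$
We also put
$$y=\frac{v^Tz}{\|v\|\|z\|},\qquad\mu=\frac{r\|v\|}{\Delta\|z\|}.$$

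**Lemma 6.** *With $\varepsilon=Cq^2\tau/N$,*
$$\mathbb E\frac{\|z\|^2}{\|z_+\|^2}\le1+\varepsilon-\frac23\,\mathbb E\Big[\frac{\mu^2}{1+\mu^2};\ |y|\le\frac14\Big].$$

*Proof.* We have $X:=\|z_+\|^2/\|z\|^2=1-2y\mu+\mu^2\ge1-y^2$. Under $\mathbb P_1$, the density of $y$ is at most $\sqrt N(1-y^2)^{(N-3)/2}$. The density (7) has $L^2(\mathbb P_1)$ norm at most $C^q$. By the Cauchy–Schwarz inequality,
$$\mathbb E[X^{-1};|y|>1/4]\le C^q\big(2\sqrt N(15/16)^{(N-7)/2}\big)^{1/2}\le C^qN^{-3}\le\tau/N.$$

For $|y|\le1/4$, apply $(1-\omega)^{-1}=1+\omega+\omega^2/(1-\omega)$ with $\omega=2y\mu/(1+\mu^2)$. This gives
$$X^{-1}\le1+yH(\mu)-\frac23\frac{\mu^2}{1+\mu^2},\qquad H(\mu)=\frac{2\mu}{(1+\mu^2)^2}.$$
It remains to bound the mean of the middle term.

Put $\lambda=\|v\|/(\Delta\|z\|)$ and $G(r)=|r|^{q-1}H(\lambda r)$. Since $|H(\mu)|\le2|\mu|$ and $|H'|\le2$, we have $|G'(r)|\le2q\lambda|r|^{q-1}$ for fixed $\lambda$. The reflection $\eta''\mapsto-\eta''$ preserves $\mathbb P_1$ and $\lambda$. It replaces $y$ by $-y$ and $r$ by $\tilde r=r-2v^Tz$. Therefore
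$$\begin{aligned}
\mathbb E_1\big[yG(r);|y|\le\tfrac14\big]&=\tfrac12\mathbb E_1\big[y(G(r)-G(\tilde r));|y|\le\tfrac14\big]\\
&\le2q\,\mathbb E_1\big[\lambda|y||v^Tz|\,(|r|^{q-1}+|\tilde r|^{q-1})\big]\\
&=4q\delta^2\,\mathbb E_1\big[|r|^{q-1}g_2^2/\Delta\big].
\end{aligned}$$
Dividing by $M_{q-1}\|f\|^{q-1}$ and using (3) and (8), we get
$$\mathbb E[yH(\mu);|y|\le1/4]\le4q^2\delta^2I_2.$$
For this system, the function $L$ in (8) satisfies $L(\omega)\le(2\omega)^{-1/2}(1+\omega\tau^2)^{-1}$, so $I_2\le C/\tau$. Since $\delta^2=\tau^2/N$, the lemma follows. ∎

We measure the size of $u$ by $s=|u|/Y$, write $s_+$ for its next value, and put
$$\bar s=\frac{\sqrt N}{\beta}=\frac1{12\tau}.$$
Call a step *moderate* if $\|z_+-z\|\le\|z\|/2$.

**Lemma 7.** *There are an absolute constant $s_0\in[1,\bar s)$ and numbers $p_1=c^q\tau$ and $p_2=c^q\beta^{q-1}\tau$ in $(0,1)$ such that the following hold whenever $\|z\|\ge60\sqrt N$.*

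(a) *If $s_0<s<\bar s$, then with probability at least $1/16$ the step is moderate and $s_+\le\max\{s_0,\sqrt\beta\,s\}$.*

(b) *If $s\le s_0$, then with probability at least $p_1$ the step is moderate and $s_+\ge\bar s$.*

(c) *If $s\ge\bar s$, then $\mathbb E\big[\|z\|^2/\|z_+\|^2\big]\le1+\varepsilon-p_2$.*

*Proof.* (a) Let $1\le s<\bar s$ and use the representation (6). Then $t$ is the sum of $\chi\alpha/\|f\|$ and an independent centered Gaussian variable, and $|\alpha|/\|f\|\ge1/2$ by (13). The Paley–Zygmund inequality gives $\mathbb P(\chi^2\ge q/4)\ge3/16$. Thus $\mathbb P(|t|\ge\sqrt q/4)\ge3/32$.

Since $\mathbb E\eta\eta^T\preceq qI$, the variable $g_1^2+g_2^2+\|v\|^2/\tau^2$ has mean at most $3q$. It exceeds $100q$ with probability at most $3/100$. With probability at least $3/32-3/100>1/16$, we therefore have
$$\max\{|g_1|,\ |g_2|,\ \|v\|/\tau\}\le40|t|.$$
On this event, (13) gives
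$$|u_+|=\Big|u-\alpha+\frac{\alpha\|v\|^2}{\Delta}-\frac{t(\nu g_1+Yg_2)}{\Delta}\Big|\le C(\beta|u|+Y),$$
and
$$\|z_+-z\|\le C\tau|u|\le C\tau\bar sY\le C\delta\|z\|\le\|z\|/2.$$
Hence $s_+\le C_1(\beta s+1)$ for an absolute constant $C_1\ge1$. Take $s_0=2C_1$, and take $\beta_0$ so small that $2C_1\sqrt{\beta_0}\le1$. This proves (a) and also gives $s_0<\bar s$.

(b) Consider the event
$$2\tau\le t\le4\tau,\qquad|g_1|\le1,\qquad4s_0\sqrt q\le g_2\le5s_0\sqrt q,\qquad Z\le2N.$$
Its $\mathbb P_1$-probability is at least $c^q\tau$. On it, $|\alpha t+\nu g_1|\le2s_0Y$, so
$$2s_0\sqrt q\,Y\le r\le7s_0\sqrt q\,Y.$$
As $\|f\|\le2s_0Y$, the density (7) is at least $1$ there.

For small $\beta_0$ we also have $\|v\|\le2\tau\le t$ on this event. Consequently,
$$\|z_+-z\|\le\frac{r\|v\|}{t^2}\le\frac72s_0\sqrt{\frac qN}\,\|z\|\le\frac{\|z\|}2,$$
and
$$|u_+|\ge\frac r{2t}-|u|\ge s_0(3\bar s-1)Y\ge2\bar sY.$$
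Thus the step is moderate and $s_+\ge\bar s$.

(c) Here $|u|\ge\tau\|z\|/\beta\ge5$, so $\nu\ge\beta|u|/2$. Consider the event
$$|t|\le\tau,\quad|g_2|\le1,\quad N/2\le Z\le2N,\quad|g_1|\ge\sqrt q,\quad g_1(\alpha t+Yg_2)\ge0.$$
Its $\mathbb P_1$-probability is at least $c^q\tau$. On it, $|r|\ge\sqrt q\,\beta|u|/2$. Since $\|f\|\le2|u|$, the density (7) is at least $(\beta/4)^{q-1}$ there.

On the same event we have $\tau/2\le\|v\|\le2\tau$, $\Delta\le5\tau^2$ and $|r|\ge\tau\|z\|/2$. Hence $|\mu|\ge1/20$, and $|y|\le\sqrt{2/N}\le1/4$. Lemma 6 now gives the claim. ∎

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For every $q\ge1$ and $\xi\in(0,1/2)$, there are $n\geq 2$ and a real analytic system $f:\mathbb R^n\to\mathbb R^{n+2}$ such that:*

- *$f$ satisfies Assumption 1 and the componentwise cone condition with constant $\xi$, and $\kappa\le(C_0/\xi)^{2q+1}$;*
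- *for $x_0=R(1,\dots,1)^T$ with $R\ge100$, the iterates of Algorithm 1 tend to infinity exponentially fast with probability at least $1-7200/R^2$.*

*Proof.* Take the system (14). The first claim follows from its construction and (15). For the second we use the standard supermartingale approach to transience [17].

For $s<\bar s$, let $j(s)$ be the least integer $j\ge0$ with $\beta^{j/2}s\le s_0$. Since $N\le2\beta^{-4q}$, we have $\bar s\le\beta^{-2q-2}$, and so $j(s)\le4q+4$. Define
$$\psi(s)=\begin{cases}p_2/2,&s\ge\bar s,\\[2pt] \dfrac{p_1p_2}{10}\,100^{-j(s)},&s<\bar s,\end{cases}\qquad\qquad W(u,z)=\frac{1-\psi(s)}{\|z\|^2}.$$
Then $\psi\le1/2$. For a sufficiently small absolute $\beta_0$, we also have
$$\psi\ge c^q\beta^{q-1}\tau^2=\frac{c^q\beta^q\sqrt N}{12}\,\frac{\tau}{N}\ge\frac1{12}\Big(\frac c{\beta_0}\Big)^q\frac\tau N\ge2\varepsilon. \tag{16}$$

We claim that, for $\|z\|\ge60\sqrt N$,
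$$\|z\|^2\,\mathbb EW(u_+,z_+)\le1+\varepsilon-2\psi(s). \tag{17}$$
For $s\ge\bar s$, this follows from Lemma 7(c). In the other cases, Lemma 6 reduces the claim to
$$\mathbb E\big[\psi(s_+)\|z\|^2/\|z_+\|^2\big]\ge2\psi(s).$$
A moderate step has $\|z\|^2/\|z_+\|^2\ge4/9$. If $s\le s_0$, Lemma 7(b) bounds the left side from below by $\frac49\cdot\frac{p_1p_2}2\ge2\psi(s)$. If $s_0<s<\bar s$, the event in Lemma 7(a) lowers $j$ by at least one. The left side is then at least $\frac49\cdot\frac1{16}\cdot100\,\psi(s)\ge2\psi(s)$. This proves (17).

By (16) and (17), $\mathbb EW(x_+)\le(1-\varepsilon)W(x)$ whenever $\|z\|\ge60\sqrt N$. Write $x_k=(u_k,z_k)$, and let $T$ be the first $k$ with $\|z_k\|<60\sqrt N$. Then
$$(1-\varepsilon)^{-\min\{k,T\}}\,W(x_{\min\{k,T\}})$$
is a nonnegative supermartingale with initial value at most $1/(R^2N)$. On $\{T<\infty\}$ its limit is at least $1/(7200N)$, so $\mathbb P(T<\infty)\le7200/R^2$. The supermartingale is almost surely bounded. Since $W\ge1/(2\|z\|^2)$, it follows that
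$$\inf_k\,(1-\varepsilon)^k\|z_k\|^2>0\qquad\text{almost surely on }\{T=\infty\}.\qquad∎$$

**Remark 3.** The NGABK and MRNABK methods converge linearly on (14) from every initial point, by [12, Theorems 1 and 2]. The divergence is thus caused by the Gaussian mixing of the equations.

Call $(q,\xi,\bar\kappa)$ *admissible* if Algorithm 1 converges almost surely, from every initial point, for every system of any size that satisfies Assumption 1 with constant $\xi$ and has $\kappa\le\bar\kappa$.

**Corollary 1.** *For all $q\ge1$ and $\bar\kappa\ge1$, the supremum $\xi_*(q,\bar\kappa)$ of the admissible $\xi\in(0,1/2)$ satisfies*
$$c_0\,\bar\kappa^{-1/(2q+1)}\le\xi_*(q,\bar\kappa)\le C_0\,\bar\kappa^{-1/(2q+1)}.$$
*For each fixed $\xi\in(0,1/2)$, the least admissible block size is of order $\log\bar\kappa$ as $\bar\kappa\to\infty$, with constants depending on $\xi$. Both statements remain true if only systems with the componentwise cone condition are considered.*

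*Proof.* Theorem 1 gives the lower bound on $\xi_*$. By Theorem 3, admissibility requires $(C_0/\xi)^{2q+1}>\bar\kappa$, even for the componentwise class. This gives the upper bound on $\xi_*$ and the lower bound on the block size. Theorem 2 gives the upper bound on the block size. ∎

**Example 2.** Theorem 2 has no analogue for the pseudoinverse iteration (5). Let $0<\xi<1/2$, $\beta=\xi/4$ and $n=q\ge2+128/\xi^2$, and take
$$f(x)=\big(\Phi(x^{(1)}),\dots,\Phi(x^{(n)})\big).$$
The componentwise cone condition holds with constant $\xi$. The Jacobian $J$ has orthonormal columns, so $\kappa=1$.

Put $f_\perp=(I-JJ^T)f(x)$. By (13) and the triangle inequality,
$$\|f_\perp\|\ge\beta\big(\sqrt{1-\beta^2}\,\|x\|-2\sqrt q\big)\ge\beta\|x\|/2\qquad\text{for }\|x\|\ge5\sqrt q.$$
The square matrix $G=S^TJ$ and the vector $g=S^Tf_\perp/\|f_\perp\|$ are independent and standard Gaussian, and (5) becomes
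$$x_+=x-J^Tf(x)-\|f_\perp\|\,G^{-1}g.$$

The kernel of the matrix $[G\ \ g]$ is a uniformly distributed line. Hence $G^{-1}g$ has the law of $g/g_0$, where $g_0\sim N(0,1)$ is independent of $g$. We condition on $g_0$ and use that a noncentral chi-square variable stochastically dominates the central one. This gives, for $\|x\|\ge5\sqrt q$,
$$\mathbb E\|x_+\|^{-2}\le\frac{1}{(q-2)\|f_\perp\|^2}\le\frac12\|x\|^{-2}.$$
The stopping argument of Theorem 3 now applies to $\|x\|^{-2}$. From $x_0=R(1,\dots,1)^T$ with $R>5$, the iterates of (5) tend to infinity with probability at least $1-25/R^2$.

## 6 Conclusion

The Gaussian iteration behind the greedy average block nonlinear Kaczmarz methods does not share their convergence guarantee. For full column rank systems that satisfy the tangential cone condition on the whole space, its critical cone constant is of order $\kappa^{-1/3}$ in the worst case over all dimensions. Averaging $q$ Gaussian equations changes this order to $\kappa^{-1/(2q+1)}$, and a block size of order $\log\kappa$ restores convergence for any fixed $\xi<1/2$.

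The absolute constants have not been optimized, and the dimension of Example 1 grows with $q$ and $1/\xi$. The critical cone constant in a fixed dimension, and its dependence on a relaxation parameter, remain to be determined.
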